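# SECOND-ORDER NECESSARY AND SUFFICIENT CONDITIONS FOR AN OPTIMAL CONTROL PROBLEM WITH A JOINT CHANCE CONSTRAINT ON THE STATE

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a control system with finitely many random parameters having a compactly supported $C^1$ density. The state constraints must hold at all times with a prescribed probability. Under smoothness and rank conditions we compute the second variation of this probability, allowing infinitely many contact times and arbitrarily flat contacts. The *envelope-like effect* is carried by a measure, of which Kawasaki's envelope function gives only the absolutely continuous part. An example with $C^\infty$ data shows that the rest cannot be discarded. For a polyhedral control set and under a Slater condition, we obtain a second-order necessary condition. Its strict form is equivalent to quadratic growth when the strengthened Legendre condition holds.

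## 1. Introduction

Let $\xi$ be a random vector in $\mathbb R^{d+1}$, $d\ge1$, with a compactly supported density $\rho$ of class $C^1$. We study the following problem (CCP): choose a deterministic control $u\in L^r_\infty([0,T])$ to minimize

$$J(u)=\mathbb E\int_0^T\Phi(t,x(t,\xi),u(t))\,dt \tag{1.1}$$

under the constraints

$$\dot x(t,\xi)=\varphi(t,x(t,\xi),u(t),\xi),\qquad x(0,\xi)=x^0(\xi), \tag{1.2}$$

$$u(t)\in C\quad\text{a.e. }t, \tag{1.3}$$

$$\operatorname{Prob}\{S_i(t,x(t,\xi),\xi)\le0\ \text{ for all }t\in[0,T],\ i=1,\dots,l\}\ge p. \tag{1.4}$$

The functions $\Phi,\varphi,x^0,S_i$ are of class $C^3$, and $C\subset\mathbb R^r$ is a convex polyhedron.

Kawasaki [13], [14] discovered that infinitely many inequalities add an extra term to second-order conditions. For deterministic state constraints, Maruyama [16] expressed this term as the Lebesgue integral of Kawasaki's envelope function $E$, and observed that it vanishes for finitely many inequalities. Bonnans and Hermant [7] later obtained matching necessary and sufficient conditions under structural hypotheses on the contact set. Since (1.4) involves one state constraint for each $\xi$, one expects its extra term to be an average of $E$ over $\xi$. We shall see that this is false.

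First derivatives of probability functions are well understood; see [18], [1], and, for infinite systems and state constraints, [3], [11]. Second derivatives are known for a smooth constraint function [2] and for nondegenerate finite linear systems with Gaussian noise [12]. Azaïs and Wschebor [6] differentiate repeatedly the distribution of the maximum of a smooth Gaussian process. They require nondegeneracy at any number of times, which cannot hold with finitely many parameters. The same calculation arises for the Kantorovich functional of optimal transport, where it has been done for finitely many target points [15] and for regular potentials [9], [17]. To our knowledge, no second variation has been computed for a general contact set.

The purpose of this paper is to find the exact extra term without assumptions on the structure of the contact set. In section 2 we determine the second variation of an integrated sup-type function, over any compact index set in $\mathbb R^k$, under a twist condition (Theorem 2.1). It has an absolutely continuous part, a Cantor part and a ridge part. In section 3 we deduce an explicit formula for probabilities under a rank condition on pairs of contact times (Theorem 3.1). In section 4 we obtain second-order conditions without a gap for (CCP), under Slater and Legendre conditions (Theorem 4.1). The state constraints may have any order, but the reference control is assumed continuous if one of them has order one. Example 4.1 gives a strict local minimum at which the averaged form of the condition of [16] fails.

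## 2. Second Variation of Integrated Sup-Type Functions

Let $I\subset\mathbb R^k$ be compact, let $O$ be an open neighbourhood of $I$, and let $\Omega\subset\mathbb R^d$ be open. Let $a:O\times\Omega\to\mathbb R$ be continuous, with a gradient $a_y$ of class $C^1$ in $(t,y)$. Put

$$m(y)=\max_{t\in I}a(t,y),\qquad I(y)=\{t\in I\mid a(t,y)=m(y)\},$$

and fix a Borel selection $\tau(y)\in I(y)$. The following twist condition is assumed throughout this section.

CONDITION 2.1. For each $y\in\Omega$, the map $a_y(\cdot,y)$ is injective on $I(y)$, and the $d\times k$ matrix $a_{yt}(t,y)$ has rank $k$ for all $t\in I(y)$.

The function $m$ is locally semiconvex, and $\partial m(y)=\operatorname{conv}\{a_y(t,y)\mid t\in I(y)\}$. Let $\Omega_1$ be the set where $I(y)$ is a singleton. This is the set where $m$ is differentiable, and $\tau$ is continuous at its points. Let $\Omega_2$ be the set where $\partial m(y)$ is a nondegenerate segment.

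We write $\mathcal H^j$ for Hausdorff measure and use three standard facts ([4], [5]).

- The set $\Omega\setminus(\Omega_1\cup\Omega_2)$ is $\mathcal H^{d-1}$-null.
- Up to an $\mathcal H^{d-1}$-null set, $\Omega_2$ is covered by countably many $C^1$ hypersurfaces. At $\mathcal H^{d-1}$-almost every point of $\Omega_2$ on such a hypersurface, $\partial m(y)$ is normal to it.
- The distributional Hessian $D^2m$ is a Radon measure which vanishes on $\mathcal H^{d-1}$-null sets.

Define the matrix-valued measure

$$N=D^2m-a_{yy}(\tau(y),y)\,dy. \tag{2.1}$$

For a continuous function $v$ and $s>0$, put

$$e_s[v](y)=s^{-2}\max_{t\in I}\{a(t,y)-m(y)+s(v(t,y)-v(\tau(y),y))\}. \tag{2.2}$$

This quantity is nonnegative and convex in $v$. It is the remainder in the expansion

$$\max_{t\in I}(a+sv)(t,y)=m(y)+sv(\tau(y),y)+s^2e_s[v](y).$$

If $t$ attains the maximum in (2.2), then for any continuous $v'$

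$$e_s[v](y)-e_s[v'](y)\le s^{-1}\{(v-v')(t,y)-(v-v')(\tau(y),y)\}. \tag{2.3}$$

For $y\in\Omega_1$ let $E(y)=\limsup_{s\downarrow0}e_s[v](y)$. By [16, Lemma 3.1 and Theorem 3.1], this is the value at $\tau(y)$ of Kawasaki's envelope function for the slack $m(y)-a(\cdot,y)$ and the direction $v(\tau(y),y)-v(\cdot,y)$.

DEFINITION 2.1. Let $y\in\Omega_2$ and $\partial m(y)=[p_0,p_1]$, where $p_i=a_y(t_i,y)$ and $t_i\in I(y)$. For $t\in I(y)$ write $a_y(t,y)=(1-\beta_t)p_0+\beta_tp_1$. Let $\bar v$ be the least concave function on $[0,1]$ such that $\bar v(\beta_t)\ge v(t,y)$ for all $t\in I(y)$. We put

$$j[v](y)=\int_0^1\bar v'(\beta)^2\,d\beta .$$

If $I(y)=\{t_0,t_1\}$, then $j[v](y)=(v(t_1,y)-v(t_0,y))^2$. In general, let

$$D(\sigma)=\max_{t\in I(y)}\{\sigma\beta_t+v(t,y)\}-\begin{cases}v(t_0,y),&\sigma<0,\\ \sigma+v(t_1,y),&\sigma>0.\end{cases}$$

Then $D(\sigma)$ equals $\int_0^1(\sigma+\bar v')^+d\beta$ for $\sigma<0$ and $\int_0^1(\sigma+\bar v')^-d\beta$ for $\sigma>0$. Hence

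$$\int_{-\infty}^\infty D(\sigma)\,d\sigma=\tfrac12j[v](y). \tag{2.4}$$

In particular, $j[v]$ is convex in $v$ and lower semicontinuous under uniform convergence.

LEMMA 2.1. *Let $U$ be a ball with closure in $\Omega$. There is a finite measure $\nu$, vanishing on $\mathcal H^{d-1}$-null sets, with the following property. For each $L$ there are $M,s_0>0$ such that*

$$s^{-1}|t-\tau(y)|\le M\omega_s(y),\qquad \omega_s(y):=s^{-d}\nu(B(y,Ms)), \tag{2.5}$$

*whenever $s<s_0$, $y\in U\cap\Omega_1$, $v(\cdot,y)$ is $L$-Lipschitz on $I$, and $t$ attains the maximum in (2.2).*

PROOF. By Condition 2.1 and compactness, there are $c,\delta>0$ such that

$$|a_y(t,y)-a_y(t',y)|\ge c|t-t'|$$

whenever $y\in\bar U$ and $t,t'\in I$ satisfy $a(t,y),a(t',y)\ge m(y)-\delta$. Let $A$ bound $\|a_{yy}\|$ for $t\in I$ and $y$ near $\bar U$. Let $\nu$ be the Laplacian of the convex function $m+A|y|^2/2$ on a ball slightly larger than $U$.

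Since $e_s[v]\ge0$, we have $m(y)-a(t,y)\le sL|t-\tau(y)|$, which is at most $\delta$ for small $s$. So $q=a_y(t,y)-\nabla m(y)$ satisfies $|q|\ge c|t-\tau(y)|$. The function

$$f(h)=m(y+h)-m(y)-\nabla m(y)\cdot h+A|h|^2/2$$

is convex and nonnegative. From $m(y+h)\ge a(t,y+h)$ we get $f(h)\ge q\cdot h-sL|q|/c$. With $\varrho=s(1+L/c)$ it follows that $s|q|\le\max_{|h|\le\varrho}f(h)$.

Let $\bar f(\varrho)$ be the mean of $f$ over the sphere of radius $\varrho$. It is convex and nondecreasing, and $\bar f(0)=0$. The sub-mean value inequality and Green's formula give

$$\max_{|h|\le\varrho}f\le2^d\bar f(2\varrho)\le2^{d+1}\varrho\,\bar f'(2\varrho+)\le c_d\,\varrho^{2-d}\nu(B(y,3\varrho)).$$

This proves (2.5). $\square$

Convergence of measures is always tested against continuous functions of compact support. By Fubini's theorem, $\omega_s\,dy$ converges to a constant multiple of $\nu$.

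THEOREM 2.1. *Let $v\in C^1(O\times\Omega)$. Let $w:\Omega_1\to\mathbb R^d$ be any continuous solution of $a_{yt}(\tau(y),y)^\top w(y)=v_t(\tau(y),y)$, for instance the one of least norm. Then, as $s\downarrow0$, the measures $e_s[v]\,dy$ converge to*

$$\mathcal E[v]=\frac12N(w,w)\big|_{\Omega_1}+\frac{j[v]}{2|p_1-p_0|}\,\mathcal H^{d-1}\big|_{\Omega_2}. \tag{2.6}$$

*The absolutely continuous part of $\mathcal E[v]$ is $E(y)\,dy$.*

PROOF. We work in a ball $U$ as in Lemma 2.1. By (2.3) with $v'=0$ and (2.5), we have $e_s[v]\le\mathrm{const}\cdot\omega_s$ a.e. So the measures $e_s[v]dy$ are bounded, and every limit point $\mathcal E'$ satisfies $\mathcal E'\le\mathrm{const}\cdot\nu$. Thus $\mathcal E'$ vanishes on $\mathcal H^{d-1}$-null sets. As in the blow-up method of [10], we identify its parts separately.

*Step 1: the set $\Omega_1$.* For a constant vector $w_0$ put $v'_s(t,y)=(a(t,y+sw_0)-a(t,y))/s$. Then

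$$e_s[v_s']\,dy=s^{-2}\{m(y+sw_0)-a(\tau(y),y+sw_0)\}\,dy\ \longrightarrow\ \tfrac12N(w_0,w_0). \tag{2.7}$$

Indeed, subtracting $m(y)+s\nabla m(y)\cdot w_0$ from both terms gives convergence as distributions, and the measures are nonnegative.

Fix $K$ and $\varepsilon\in(0,1)$. Let $y_0\in U\cap\Omega_1$ satisfy $|w(y_0)|\le K$, and take $w_0=w(y_0)$. The functions $v$ and $v'_s$ have a Lipschitz constant in $t$ which is independent of $y_0$ and $s$. For $y$ in a neighbourhood $U_0$ of $y_0$ and small $s$, the point $\tau(y)$ and the maximizers in (2.2) for $v$ and $v_s'$ lie in a ball about $\tau(y_0)$ on which $|\partial_t(v-v'_s)|\le\varepsilon$. By (2.3) and (2.5),

$$|e_s[v]-e_s[v'_s]|\le\varepsilon M\omega_s\quad\text{on }U_0\cap\Omega_1. \tag{2.8}$$

Shrink $U_0$ so that $|w-w_0|\le\varepsilon$ on $U_0\cap\Omega_1$. On this set, (2.7) and (2.8) give

$$|\mathcal E'-\tfrac12N(w,w)|\le\varepsilon M'(\nu+|N|),$$

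with $M'$ independent of $y_0$ and $\varepsilon$. Countably many such sets cover $\{y\in U\cap\Omega_1\mid|w(y)|\le K\}$. Letting $\varepsilon\to0$ and then $K\to\infty$, we obtain (2.6) on $\Omega_1$.

*Step 2: the set $\Omega_2$.* Let $\Sigma$ be a small piece of a $C^1$ hypersurface with unit normal $n_\Sigma$, which is a graph in the direction of a unit vector $\eta$. Write nearby points as $y+s\sigma\eta$ with $y\in\Sigma$. Lebesgue measure becomes $s|n_\Sigma\cdot\eta|\,d\sigma\,d\mathcal H^{d-1}(y)$.

For almost every $y\in\Sigma\cap\Omega_2$ we may label the endpoints so that

$$\ell:=(p_1-p_0)\cdot\eta=|p_1-p_0||n_\Sigma\cdot\eta|>0 .$$

Every cluster point of $\tau(y+s\sigma\eta)$ maximizes $\sigma a_y(\cdot,y)\cdot\eta$ over $I(y)$. Hence it is $t_1$ if $\sigma>0$ and $t_0$ if $\sigma<0$. The formula for the directional derivative of a maximum now gives

$$s\,e_s[v](y+s\sigma\eta)\to D(\ell\sigma)\qquad(\sigma\ne0). \tag{2.9}$$

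For $y\in\Sigma\cap\Omega_1$ the limit is $0$. The left side is bounded by $2\sup|v|$. So the restriction of $e_s[v]dy$ to the layer $|\sigma|\le\sigma_0$ converges to

$$\Big(|n_\Sigma\cdot\eta|\int_{-\sigma_0}^{\sigma_0}D(\ell\sigma)\,d\sigma\Big)\mathcal H^{d-1}\big|_{\Sigma\cap\Omega_2}. \tag{2.10}$$

If $\sigma_0$ is large, the balls in (2.5) centred outside the layer do not meet $\Sigma$. Any limit of the remaining part of $e_s[v]dy$ is therefore bounded by a multiple of $\nu|_{\Omega\setminus\Sigma}$. Hence $\mathcal E'$ agrees with (2.10) on the relative interior of $\Sigma$. Letting $\sigma_0\to\infty$ and using (2.4), we obtain (2.6) on $\Omega_2$. Thus $\mathcal E[v]$ is the only limit point.

*Step 3: the absolutely continuous part.* At almost every $y_0$, the numbers $\omega_s(y_0)$ stay bounded. Moreover, by Alexandrov's theorem, $e_s[v'_s](y_0)$ tends to the Lebesgue density of $\frac12N(w_0,w_0)$ at $y_0$. By (2.8), so does $e_s[v](y_0)$. $\square$

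No smoothness of $a$ itself in $t$ has been used. Taking $a(t,y)=t\cdot y-\psi(t)$, we obtain the second variation of the Kantorovich functional at an arbitrary continuous potential.

COROLLARY 2.1. *Let $I\subset\mathbb R^d$ be compact, $\psi\in C(I)$ and $\psi^*(y)=\max_{t\in I}(t\cdot y-\psi(t))$. Let $v\in C^1(\mathbb R^d)$, $\chi\in C_c(\mathbb R^d)$ and $w=\nabla v\circ\nabla\psi^*$. Then, as $s\downarrow0$,*

$$\begin{aligned}\int\chi\,(\psi-sv)^*dy={}&\int\chi\,\psi^*dy+s\int\chi\,v(\nabla\psi^*)\,dy\\&+\frac{s^2}2\Big\{\int_{\Omega_1}\chi\,D^2\psi^*(w,w)+\int_{\Omega_2}\frac{\chi\,j[v]}{|t_1-t_0|}d\mathcal H^{d-1}\Big\}+o(s^2).\end{aligned}$$

For control problems we need directions with only a square integrable time derivative. In the rest of this section, $I\subset\mathbb R$ is a finite union of compact intervals, which may reduce to points, and $a$ is also of class $C^1$.

DEFINITION 2.2. Let $\mathcal V$ be the space of functions $v$ on $I\times\Omega$ such that $v$ and $v_y$ are continuous and $t\mapsto v(t,\cdot)$ belongs to $W^{1,2}(I;C(B))$ for each compact $B\subset\Omega$. It carries the seminorms

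$$\|v\|_B=\max_{I\times B}|v|+\Big(\int_I\max_{y\in B}|v_t(t,y)|^2dt\Big)^{1/2}.$$

With $\Gamma_t=\{y\mid I(y)=\{t\}\}$, define the measure $\kappa$ on $\Omega_1$ by

$$\int f\,d\kappa=\int_Idt\int_{\Gamma_t}\frac{f(y)}{|a_{yt}(t,y)|}\,d\mathcal H^{d-1}(y).$$

Mollification in $t$ shows that $C^1$ functions are dense in $\mathcal V$. A function of $(t,y)$ which multiplies $\kappa$ is evaluated at $(\tau(y),y)$.

LEMMA 2.2. *On $\Omega_1$ we have $\mathcal E[v]=\frac12v_t^2\kappa$ for $v\in C^1$, and $N(w,w)=(a_{yt}\cdot w)^2\kappa$ for $w\in\mathbb R^d$.*

PROOF. Let $y_0\in\Omega_1$, and choose a unit vector $\eta$ with $a_{\eta t}:=a_{yt}\cdot\eta>0$ near $(\tau(y_0),y_0)$. Then $\tau$ is nondecreasing on each line of direction $\eta$ near $y_0$. By slicing and the chain rule [5, sections 3.10 and 3.11], $N(\eta,\eta)|_{\Omega_1}$ is the integral over these lines of the Stieltjes measures $a_{\eta t}\,d\tau|_{\Omega_1}$. On each line, the image of $d\tau|_{\Omega_1}$ under $\tau$ is Lebesgue measure on the set of those $t$ for which the line meets $\Gamma_t$.

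If $t$ is interior to $I$, then near $y_0$ the set $\Gamma_t$ lies in the $C^1$ hypersurface $\{a_t(t,\cdot)=0\}$. This hypersurface projects injectively along $\eta$, with Jacobian $a_{\eta t}/|a_{yt}|$. Fubini's theorem therefore gives $N(\eta,\eta)|_{\Omega_1}=a_{\eta t}^2\kappa$ near $y_0$.

Theorem 2.1 with $w=v_t\eta/a_{\eta t}$ yields the first assertion. Applying it to $v=a_y\cdot w$ with constant $w$, and comparing with (2.6), yields the second. $\square$

LEMMA 2.3. *Each $y_0\in\Omega$ is the centre of a ball $U$ for which there are $M,\delta>0$ such that $\int_Ue_s[v]\,dy\le M\|v\|_{\bar U}^2$ whenever $v\in\mathcal V$ and $s\|v\|_{\bar U}\le\delta$.*

PROOF. By Condition 2.1, each point of $I(y_0)\times I(y_0)$ has a neighbourhood $A\times A'$ for which there are a unit vector $\eta$ and $c>0$ with

$$\frac{(a_y(t,y)-a_y(t',y))\cdot\eta}{t-t'}\ge c\qquad(t\in A,\ t'\in A',\ t\ne t',\ y\text{ near }y_0). \tag{2.11}$$

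Let $\tau_s(y)$ be a Borel choice of maximizer in (2.2). If $U$ and $\delta$ are small, a fixed finite family of these neighbourhoods contains $(\tau_s(y),\tau(y))$ for every $y\in U$.

Choose $g\ge0$ in $L_2(\mathbb R)$ such that $|v(t,y)-v(t',y)|\le|\int_{t'}^tg|$ for $t,t'\in I$ and $y\in U$, with $\|g\|_2\le\mathrm{const}\cdot\|v\|_{\bar U}$. Let $\mathcal Mg$ be its uncentred maximal function.

Fix $\theta\in\mathbb R$ and one of the neighbourhoods. Consider the set of $y\in U$ with $(\tau_s(y),\tau(y))\in A\times A'$ and $\tau(y)\le\theta<\tau_s(y)$. Suppose that it contains $y$ and $y'=y+h\eta$, where $h>0$. For $t=\tau_s(y)$ and $t'=\tau(y')$ we have $t'\le\theta<t$ and

$$a(t,y)-a(t',y)\ge-s\int_{t'}^tg,\qquad a(t,y')-a(t',y')\le0 .$$

By (2.11), $ch(t-t')\le s\int_{t'}^tg$, so $h\le s\,\mathcal Mg(\theta)/c$. The case $\tau_s(y)\le\theta<\tau(y)$ is the same with $y$ and $y'$ exchanged.

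Thus the set of $y\in U$ for which $\theta$ lies strictly between $\tau(y)$ and $\tau_s(y)$ has measure at most $\mathrm{const}\cdot s\,\mathcal Mg(\theta)$. By (2.3) and Fubini's theorem,

$$\int_Ue_s[v]\,dy\le\frac1s\int_U\Big|\int_{\tau(y)}^{\tau_s(y)}g\Big|\,dy\le\mathrm{const}\int g\,\mathcal Mg .$$

The Hardy–Littlewood inequality completes the proof. $\square$

THEOREM 2.2. *For $v\in\mathcal V$ put*

$$\mathcal E[v]=\frac12v_t^2\,\kappa+\frac{j[v]}{2|p_1-p_0|}\,\mathcal H^{d-1}\big|_{\Omega_2}.$$

*Let $0\le\chi\in C_c(\Omega)$. Then $\int\chi\,d\mathcal E[v]$ is finite and continuous in $v\in\mathcal V$, and the following statements hold.*

(i) *If $v_s$ is continuous and $(v_s-v)/s$ converges locally uniformly, then $e_s[v_s]\,dy\to\mathcal E[v]$.*

(ii) *If $v_s$ and $\partial_yv_s$ are continuous and converge locally uniformly to $v$ and $v_y$, then $\liminf\int\chi\,e_s[v_s]\,dy\ge\int\chi\,d\mathcal E[v]$.*

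PROOF. We may assume that $\chi$ is supported in a ball given by Lemma 2.3. The functional $\int\chi\,d\mathcal E[v]$ is convex, and it is lower semicontinuous by Fatou's lemma. By Theorem 2.1 and Lemmas 2.2 and 2.3, it is at most $\mathrm{const}\cdot\|v\|^2_{\bar U}$ for $v\in C^1$. The same bound then holds on $\mathcal V$, so the functional is continuous.

(i) By convexity and Lemma 2.3, the functionals $\int\chi e_s[v]dy$ are equi-Lipschitz on each bounded set for small $s$. Their convergence therefore extends from $C^1$ to $\mathcal V$. Moreover, (2.3) shows that $e_s[v_s]-e_s[v]$ is locally bounded. It also shows that this difference tends to zero on $\Omega_1$, where all the maximizers tend to $\tau(y)$. This proves (i).

(ii) We may assume that the lower limit is finite. Pass to a sequence which realizes it and along which $e_s[v_s]dy$ converges to a measure $\mathcal E'$ on $\{\chi>0\}$. The limit (2.9) remains valid with $v_s$ on the left side. Hence $\mathcal E'$ dominates (2.10), and $\mathcal E'\ge\mathcal E[v]$ on $\Omega_2$.

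For $f\in\mathcal V$ define a vector-valued distribution by

$$L_f(\zeta)=-\int\{f(\tau(y),y)\nabla\zeta(y)+f_y(\tau(y),y)\zeta(y)\}\,dy .$$

Let $w\in\mathbb R^d$ and insert $t=\tau(y+sw)$ in (2.2). Multiply by a test function $\zeta\ge0$, integrate, and change variables to obtain

$$\begin{aligned}\int\zeta e_s[v_s]\,dy\ge{}&s^{-2}\int\zeta(y-sw)\{a(\tau(y),y-sw)-m(y-sw)\}\,dy\\&+s^{-1}\int\{\zeta(y-sw)v_s(\tau(y),y-sw)-\zeta(y)v_s(\tau(y),y)\}\,dy .\end{aligned}$$

In the limit, by (2.7),

$$\mathcal E'\ge w\cdot L_v-\tfrac12N(w,w). \tag{2.12}$$

Apply the same argument to the constant family $f\in\mathcal V$ and use (i). We find that $L_f$ is a measure and, by Lemma 2.2, that

$$w\cdot L_f\le\tfrac12\{f_t^2+(a_{yt}\cdot w)^2\}\kappa\quad\text{on }\Omega_1,\ \text{for all }w .$$

Consequently $L_f|_{\Omega_1}=\alpha_fa_{yt}\kappa$, where the function $\alpha_f$ is linear in $f$ and satisfies $|\alpha_f|\le|f_t|$.

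For $f=a_y\cdot w$ we have $L_f=Nw$ by (2.1), so $\alpha_f=a_{yt}\cdot w$. Taking $f=v-a_y\cdot w$ now gives

$$|\alpha_v-a_{yt}\cdot w|\le|v_t-a_{yt}\cdot w|\quad\kappa\text{-a.e., for all rational }w.$$

Since $a_{yt}\ne0$, this forces $\alpha_v=v_t$. Thus (2.12) reads $\mathcal E'\ge\{v_t(a_{yt}\cdot w)-\frac12(a_{yt}\cdot w)^2\}\kappa$ on $\Omega_1$. The supremum of the densities over rational $w$ is $\frac12v_t^2$, which proves (ii). $\square$

## 3. Second Variation of Probability Functions

Let $I$ be a finite union of disjoint nondegenerate compact intervals. Let $B\subset\mathbb R^{d+1}$ be a closed ball whose interior contains $\operatorname{supp}\rho$. Let $\mathcal Y$ be the Banach space of functions $V$ on $I\times B$ such that $V$ and $V_\xi$ are continuous. The subspace $\mathcal V$ is defined as in Definition 2.2, with the norm $\|V\|_{\mathcal Y}+\|V\|_B$. The probability of violating a constraint $G\in\mathcal Y$ is

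$$R(G)=\operatorname{Prob}\{\max_{t\in I}G(t,\xi)>0\}.$$

Fix $G$, and put

$$\Sigma=\{\xi\in\operatorname{supp}\rho\mid\max_tG(t,\xi)=0\},\qquad I(\xi)=\{t\in I\mid G(t,\xi)=0\}.$$

CONDITION 3.1. The functions $G$ and $G_\xi$ are of class $C^1$, and for each $\xi\in\Sigma$:

(i) $0\notin\operatorname{conv}\{G_\xi(t,\xi)\mid t\in I(\xi)\}$;

(ii) $G_\xi(t,\xi)$ and $G_\xi(t',\xi)$ are linearly independent for distinct $t,t'\in I(\xi)$;

(iii) $G_\xi(t,\xi)$ and $G_{\xi t}(t,\xi)$ are linearly independent if $t\in I(\xi)$ and $G_t(t,\xi)=0$.

Part (ii) is the rank-two qualification used in [1] for first derivatives. Part (iii) is its limit for two merging times.

By (i) and a partition of unity, there is a $C^\infty$ vector field $Z(\xi)$ with $Z\cdot G_\xi(t,\xi)>0$ for $\xi\in\Sigma$ and $t\in I(\xi)$. Near these pairs put

$$n=\frac{G_\xi}{Z\cdot G_\xi},\qquad\hat V=\frac V{Z\cdot G_\xi}.$$

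Let $\Sigma_1$ be the set of $\xi\in\Sigma$ with a single contact time $\tau(\xi)$, and let $\Gamma_t=\{\xi\in\Sigma_1\mid\tau(\xi)=t\}$. Let $\Sigma_2$ be the set of $\xi\in\Sigma$ for which $\operatorname{conv}\{n(t,\xi)\mid t\in I(\xi)\}$ is a nondegenerate segment $[n_0,n_1]$. On $\Sigma_2$ define $j[\hat V]$ by Definition 2.1, with $n$ in place of $a_y$.

DEFINITION 3.1. The measure $\mu$ on $I\times B$ and the functional $Q$ on $\mathcal V$ are given by

$$\int V\,d\mu=\int_{\Sigma_1}\frac{\rho V}{|G_\xi|}\,d\mathcal H^d,$$

$$\begin{aligned}Q(V)={}&-\int_{\Sigma_1}\frac{\operatorname{div}_\xi(\rho V\hat VZ)}{|G_\xi|}\,d\mathcal H^d\\&+\int_Idt\int_{\Gamma_t}\frac{\rho\,\hat V_t^2}{|n\wedge n_t|}\,d\mathcal H^{d-1}+\int_{\Sigma_2}\frac{\rho\,j[\hat V]}{|n_0\wedge n_1|}\,d\mathcal H^{d-1}.\end{aligned} \tag{3.1}$$

In the integrals over $\Sigma_1$, one puts $t=\tau(\xi)$ after differentiating.

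The first line of (3.1) is already present for a single smooth inequality. The second line is the *extra term*, and it is nonnegative. Its first integral is of Rice type (compare [6]) and involves no division by $G_{tt}$.

THEOREM 3.1. *Assume Condition 3.1. Then $Q$ is finite and continuous on $\mathcal V$. If $V\in\mathcal V$ and $V_s\to V$ in $\mathcal Y$ along some sequence $s\downarrow0$, then*

$$\liminf\frac{R(G+sV_s)-R(G)-s\int V_s\,d\mu}{s^2/2}\ge Q(V). \tag{3.2}$$

*If, in addition, $(V_s-V)/s$ converges in $\mathcal Y$, then the quotient converges to $Q(V)$. In particular, $Q$ does not depend on $Z$.*

PROOF. *Step 1: localization.* All terms are linear in $\rho$. By a partition of unity, it suffices to treat a nonnegative $\rho$ supported in a small neighbourhood of a point $\xi_0\in\Sigma$.

All terms are also invariant under a smooth change of $\xi$, with $\rho$ transformed as a density and $Z$ as a vector field. Indeed, by the area formula, $\rho\,\mathcal H^{d+1-i}/|n^1\wedge\dots\wedge n^i|$ is invariant on any rectifiable set whose tangent planes are the common kernels of covectors $n^1,\dots,n^i$. Also, the divergence in (3.1) transforms as a density. We may therefore use coordinates $\xi=(y,z)\in\mathbb R^d\times\mathbb R$ in which $\xi_0=0$ and $Z=-\partial/\partial z$.

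Put $\gamma=-G_z$. Let $I'$ be a small neighbourhood of $I(\xi_0)$ in $I$ consisting of finitely many compact intervals. The other times are strictly inactive near $\xi_0$. For $t\in I'$ and $y$ in a small ball $\Omega$, the equations $G=0$ and $G+sV_s=0$ have unique solutions $z=a(t,y)$ and $z=a_s(t,y)$ near $0$. We have $n=(a_y,-1)$ at $z=a$, so $a$ and $a_y$ are of class $C^1$. With $P(y,z)=\int_{-\infty}^z\rho(y,z')dz'$,

$$R(G+sV_s)=\int_\Omega P\big(y,\max_{t\in I'}a_s(t,y)\big)\,dy. \tag{3.3}$$

Put $v_s=(a_s-a)/s$ and $v(t,y)=\hat V(t,y,a(t,y))$. Then $v\in\mathcal V$, it depends continuously on $V$, and

$$v_s=V_s(t,y,a_s)\Big/\int_0^1\gamma(t,y,a+\theta(a_s-a))\,d\theta .$$

Hence $v_s\to v$ and $\partial_yv_s\to v_y$ uniformly. If $(V_s-V)/s$ converges, then $(v_s-v)/s$ converges uniformly.

*Step 2: the twist condition.* Suppose that $G_t(t^*,\xi_0)\ne0$ for some $t^*\in I(\xi_0)$. Then $t^*$ is an endpoint of $I$, and we may assume that $a(t,y)\le a(t^*,y)-c|t-t^*|$ on its component of $I'$. Replace this component by $\{t^*\}$. This leaves $m$ and $I(y)$ unchanged and can only decrease (3.3).

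If $(v_s-v)/s$ converges, the decrease is $o(s^2)$. To see this, note that $|v(t,y)-v(t^*,y)|=o(|t-t^*|^{1/2})$ uniformly in $y$. So $a_s(t,y)-a_s(t^*,y)$ can be positive only for $|t-t^*|=O(s^2)$, and it is then $o(s^2)$. Near the isolated point $t^*$ we are free to redefine $a(t,y)$ as $a(t^*,y)+(t-t^*)y_1$, so that $a_{yt}\ne0$.

At all other points of $I(\xi_0)$ we have $a_t=0$ for $y=0$. There $n_t=(a_{yt},0)$, which is nonzero by (iii). Together with (ii), this gives Condition 2.1 at $y=0$. By compactness, it holds on $\Omega$ once $\Omega$ is small enough.

*Step 3: the expansion.* For fixed $(t,y)$, use $\zeta=-G$ in place of $z$. The point $z=a_s$ solves $\zeta=sV_s(\zeta)$, so $\zeta=sV_s(0)+s^2VV_\zeta+o(s^2)$. Since $P_\zeta=\rho/\gamma$, we obtain, uniformly in $(t,y)$,

$$P(y,a_s)=P(y,a)+s\frac{\rho V_s}\gamma+\frac{s^2}{2\gamma}\,\partial_z\Big(\frac{\rho V^2}\gamma\Big)+o(s^2),$$

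where the coefficients are evaluated at $z=a$. Put $t=\tau(y)$ and integrate. On the graph of $m$ we have $dy/\gamma=d\mathcal H^d/|G_\xi|$. So the integral equals $R(G)+s\int V_sd\mu$, plus $s^2/2$ times the first line of (3.1), plus $o(s^2)$.

What remains of (3.3) is

$$\int\{P(y,\max_ta_s(t,y))-P(y,a_s(\tau(y),y))\}\,dy=s^2\int\chi_s\,e_s[v_s]\,dy .$$

Here the functions $\chi_s\ge0$ have a common compact support and converge uniformly to $\chi(y)=\rho(y,m(y))$. For each $\varepsilon>0$ we eventually have $\chi_s\ge(\chi-\varepsilon)^+$. By Theorem 2.2, the last integral has lower limit at least $\int\chi\,d\mathcal E[v]$. It converges to this number if $(V_s-V)/s$ converges.

Finally, $2\int\chi\,d\mathcal E[v]$ is the second line of (3.1). Indeed, $a_t=0$ on $\Gamma_t$ for interior $t$, so $v_t=\hat V_t$ and $n_t=(a_{yt},0)$ there. On $\Sigma_2$ we have $n_1-n_0=(p_1-p_0,0)$. On the common kernel of two covectors $(q_0,-1)$ and $(q,0)$, the projection $(y,z)\mapsto y$ carries $\mathcal H^{d-1}/|(q_0,-1)\wedge(q,0)|$ to $\mathcal H^{d-1}/|q|$. This identifies both integrals. The finiteness and continuity of $Q$ follow from Theorem 2.2. $\square$

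REMARK 3.1. For a linear system with additive random parameters and affine constraints, $G=c(t)\cdot\xi-b(t)$, and $c$ does not depend on the control. Then (i)–(iii) hold if some $\xi$ satisfies all the constraints strictly and $c/|c|$ is an embedded $C^1$ curve in the unit sphere. Part (iii) cannot be omitted. For $G=\xi_1-t^4$ and $V=t$ on $[-1,1]$, the difference $R(G+sV)-R(G)$ is of order $s^{4/3}$ when $\xi_1$ has positive density at $0$.

REMARK 3.2. If $\mathcal H^{d-1}$-almost every point of $\Sigma_2$ has exactly two contact times, then $Q$ is a quadratic form. Otherwise $Q(V)$ and $Q(-V)$ may differ.

## 4. Second-Order Conditions for the Optimal Control Problem with a Joint Chance Constraint

Let $\mathcal U$ be the set of bounded controls satisfying (1.3). Let $u_0$ be a feasible control at which (1.4) holds with equality, and suppose that its trajectory $x_0(\cdot,\xi)$ exists on $[0,T]$ for all $\xi\in B$. Local minima are understood in the $L_\infty$ norm.

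Take for $I$ the union of $l$ disjoint copies of $[0,T]$, and write $S$ for the function equal to $S_i$ on the $i$-th copy. Put

$$\mathcal G(u)(t,\xi)=S(t,x(t,\xi),\xi),\qquad G=\mathcal G(u_0).$$

Then (1.4) reads $R(\mathcal G(u))\le R(G)$. Since $G_t=S_t+S_x\varphi$, the smoothness required in Condition 3.1 holds if $u_0$ is continuous. It also holds for every $u_0$ if $S_x\varphi$ does not depend on $u$.

For $h\in L_2^r$ put $V[h]=S_xx_1$, where $\dot x_1=\varphi_xx_1+\varphi_uh$ and $x_1(0,\xi)=0$. All coefficients are evaluated along $(x_0,u_0)$. The map $h\mapsto V[h]$ is bounded into $\mathcal V$, and it is compact into $\mathcal Y$ by the Arzelà–Ascoli theorem.

For $\lambda\ge0$ define the Lagrange function

$$\mathcal L_\lambda(u)=J(u)+\lambda\int\mathcal G(u)\,d\mu .$$

Let $X(t',t,\xi)$ be the transition matrix of $\dot x=\varphi_xx$. The costate is the measure in $\xi$ given by

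$$\pi_t(d\xi)=\Big(\int_t^T\Phi_x[t',\xi]X(t',t,\xi)\,dt'\Big)\rho\,d\xi+\lambda\int_{t'>t}S_x[t',\xi]X(t',t,\xi)\,\mu(dt',d\xi),$$

and the Hamiltonian is

$$H^\lambda(t,u)=\mathbb E\,\Phi(t,x_0(t,\xi),u)+\int\varphi(t,x_0(t,\xi),u,\xi)\cdot\pi_t(d\xi).$$

We recall the standard consequences of Gronwall's inequality and the variation of constants formula. The maps $J$ and $\mathcal G:L_\infty^r\to\mathcal Y$ are twice continuously differentiable near $u_0$. As $\|h\|_\infty\to0$,

$$\|\mathcal G(u_0+h)-G-V[h]\|_{\mathcal Y}=O(\|h\|_2^2), \tag{4.1}$$

$$\mathcal L_\lambda(u_0+h)=\mathcal L_\lambda(u_0)+\int_0^TH^\lambda_uh\,dt+\tfrac12D^2\mathcal L_\lambda(h,h)+o(\|h\|_2^2). \tag{4.2}$$

Moreover, $D^2\mathcal L_\lambda(h,h)-\int_0^Th^\top H^\lambda_{uu}h\,dt$ is weakly sequentially continuous on $L_2^r$, because each of its terms contains a factor $x_1$.

DEFINITION 4.1. Let $\Lambda$ be the set of $\lambda\ge0$ satisfying the local minimum principle

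$$H^\lambda_u(t,u_0(t))(u-u_0(t))\ge0\quad\text{for all }u\in C\text{ and a.e. }t .$$

The critical cone $\mathcal K$ consists of the $h\in L_2^r$ such that

$$h(t)\in\operatorname{cone}(C-u_0(t))\ \text{ a.e.},\qquad DJ(u_0)h\le0,\qquad\int V[h]\,d\mu\le0 .$$

THEOREM 4.1. *Assume that $G$ satisfies Condition 3.1. Assume also the Slater condition that $\int V[\bar u-u_0]\,d\mu<0$ for some $\bar u\in\mathcal U$.*

(a) *If $u_0$ is a local minimum of (CCP), then $\Lambda$ is nonempty and compact, and*

$$\Theta(h):=\max_{\lambda\in\Lambda}\big\{D^2\mathcal L_\lambda(h,h)+\lambda Q(V[h])\big\}\ge0\quad\text{for all }h\in\mathcal K. \tag{4.3}$$

(b) *Suppose that $\Lambda\ne\emptyset$ and that $H^\lambda_{uu}(t,u_0(t))$ is uniformly positive definite for each $\lambda\in\Lambda$. Then $\Theta(h)>0$ for all $h\in\mathcal K\setminus\{0\}$ if and only if there are $c,\delta>0$ such that*

$$J(u)\ge J(u_0)+c\|u-u_0\|_2^2\quad\text{for all feasible }u\text{ with }\|u-u_0\|_\infty<\delta. \tag{4.4}$$

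PROOF. With Theorem 3.1 available, we can follow the usual scheme of [8, Chapter 3]. The set $\Lambda$ is closed, and it is bounded by the Slater condition.

(a) First let $h\in\mathcal K\cap\operatorname{cone}(\mathcal U-u_0)$. For $w\in\operatorname{cone}(\mathcal U-u_0)$, the control $u_s=u_0+sh+s^2w$ lies in $\mathcal U$ when $s$ is small. Put

$$\begin{aligned}A_0(w)&=DJ(u_0)w+\tfrac12D^2J(u_0)(h,h),\\A_1(w)&=\int\{V[w]+\tfrac12D^2\mathcal G(u_0)(h,h)\}\,d\mu+\tfrac12Q(V[h]).\end{aligned}$$

Taylor's formula and the second part of Theorem 3.1 give

$$J(u_s)\le J(u_0)+s^2A_0(w)+o(s^2),\qquad R(\mathcal G(u_s))\le R(G)+s^2A_1(w)+o(s^2).$$

So the convex set of pairs $(A_0(w),A_1(w))$ misses the open negative quadrant. By separation, there is a nonzero $(\lambda_0,\lambda)\ge0$ with $\lambda_0A_0(w)+\lambda A_1(w)\ge0$ for all $w$. The Slater condition excludes $\lambda_0=0$, so we take $\lambda_0=1$. Scaling $w$ shows that $\lambda\in\Lambda$, and $w=0$ gives $\Theta(h)\ge0$. The choice $h=0$ shows that $\Lambda\ne\emptyset$.

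The function $\Theta$ is continuous on $L_2^r$ by Theorem 3.1. It remains to show that the directions just treated are dense in $\mathcal K$; compare [19]. Let $h\in\mathcal K$. The sets

$$T_k=\{t\mid|h(t)|\le k,\ u_0(t)+h(t)/k\in C\}$$

increase to a set of full measure. Let $\mathcal N$ be the space of functions $\beta h$, where $\beta$ is a bounded scalar function supported in some $T_k$. Let $\ell(w)=(DJ(u_0)w,\int V[w]d\mu)$.

The subspace $\ell(\mathcal N)$ of $\mathbb R^2$ is closed, so it contains $\ell(h)$. Use a linear right inverse of $\ell:\mathcal N\to\ell(\mathcal N)$ to choose $\beta_k$, supported in a fixed $T_{k_0}$, with

$$\ell(\beta_kh)=\ell(h-1_{T_k}h),\qquad\|\beta_k\|_\infty\to0.$$

For large $k$, the direction $(1_{T_k}+\beta_k)h$ lies in $\mathcal K\cap\operatorname{cone}(\mathcal U-u_0)$, and it tends to $h$. This proves (a).

(b) If (4.4) holds, apply (a) to the cost $J(u)-c\|u-u_0\|_2^2$. This gives $\Theta(h)\ge2c\|h\|_2^2$ on $\mathcal K$.

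Conversely, suppose that $\Theta>0$ on $\mathcal K\setminus\{0\}$ and that (4.4) fails. Then there are feasible $u_k\to u_0$ in $L^r_\infty$ with $J(u_k)<J(u_0)+s_k^2/k$, where $s_k=\|u_k-u_0\|_2>0$. We may assume that $h_k=(u_k-u_0)/s_k$ converges weakly to some $h$. By (4.1) and compactness,

$$V_k=(\mathcal G(u_k)-G)/s_k\to V[h]\quad\text{in }\mathcal Y .$$

Feasibility and (3.2) give

$$0\ge s_k\int V_k\,d\mu+\tfrac12s_k^2Q(V[h])+o(s_k^2). \tag{4.5}$$

Hence $\int V[h]d\mu\le0$. Also $DJ(u_0)h\le0$, and the cones $\operatorname{cone}(C-u_0(t))$ are closed and convex. So $h\in\mathcal K$.

Choose $\lambda\in\Lambda$ attaining $\Theta(h)$. Add $\lambda$ times (4.5) to the inequality for $J(u_k)$. By (4.2) and the local minimum principle,

$$\limsup_kD^2\mathcal L_\lambda(h_k,h_k)+\lambda Q(V[h])\le0 .$$

Weak lower semicontinuity gives $\Theta(h)\le0$, so $h=0$. But then $\limsup_k\int h_k^\top H^\lambda_{uu}h_k\,dt\le0$, which contradicts $\|h_k\|_2=1$. $\square$

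The next example uses the dynamics of the production-planning problem in [16, Example 4.1], with a demand whose level and trend are random.

EXAMPLE 4.1. Let $T=1$, $C=\mathbb R$, $\dot x=u$, $x(0)=0$ and

$$S=r(t)+t\xi_1+\xi_2-x.$$

Let $F\subset(0,1)$ be a nowhere dense compact set of positive measure. Let $r$ be a $C^\infty$ function with $r''\le0$ such that $r''$ vanishes exactly on $F$. Take $u_0=0$.

Condition 3.1 holds, with $Z=(0,1)$ and $n=(t,1)$. Since $r$ is strictly concave, every $\xi\in\Sigma$ has exactly one contact time.

Let $\rho=\rho_1(\xi_1)\rho_2(\xi_2)$, where $\rho_1,\rho_2$ are smooth compactly supported densities chosen as follows:

- $\rho_1=c_1>0$ on $-r'([0,1])$;
- $\rho_2=c_2>0$ near all the values $-\max_t(r(t)+t\xi_1)$ with $\xi_1\in\operatorname{supp}\rho_1$.

Let $p$ be the probability attained by $u_0$, and put $c=c_1c_2$.

We have $V[h]=-\int_0^th$, and $\Gamma_t$ is a single point for $0<t<1$. The first and third integrals in (3.1) vanish. Therefore

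$$Q(V[h])=c\int_0^1h^2dt,\qquad\int V[h]\,d\mu=-\int_0^1qh\,dt,\qquad q(t)=c_2\int_{-r'(t)}^\infty\rho_1 .$$

Take $\Phi=\frac\varepsilon2u^2+q(t)u-cxu$ with $\varepsilon>0$. Then the Slater condition holds, $\Lambda=\{1\}$, $\mathcal K=\{h\mid\int qh=0\}$, $H^1_{uu}=\varepsilon$, and

$$D^2\mathcal L_1(h,h)=\varepsilon\int_0^1h^2dt-c\Big(\int_0^1h\,dt\Big)^2 .$$

The Cauchy–Schwarz inequality gives $\Theta(h)\ge\varepsilon\|h\|_2^2$. By Theorem 4.1, $u_0$ is a strict local minimum with quadratic growth.

Since $q$ is strictly decreasing on $[0,1]$, there is a bounded $h\in\mathcal K$ supported in $F$ with $\int h\ne0$. For small $\varepsilon$ we have $D^2\mathcal L_1(h,h)<0$.

On the other hand, $r'(F)$ is a null set. For $\mathcal H^1$-almost every $\xi\in\Sigma$, the contact time therefore lies outside $F$, where $V[h]$ is locally constant. So Kawasaki's function $E$ vanishes at the contact time for almost every $\xi$. If the extra term in (3.1) were replaced by the Lebesgue integral of $E$, then (4.3) would fail at this minimum. The whole extra term comes from the Cantor part of $\mathcal E$.

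## 5. Conclusion

Under the twist condition, the envelope-like effect of an integrated sup-type function is the measure (2.6). The envelope function of [14], [16] is its Lebesgue density. Its ridge part persists for finitely many inequalities, and its Cantor part can decide optimality even for $C^\infty$ data. Under the hypotheses of Theorem 4.1(b), the resulting extra term closes the gap between necessary and sufficient conditions for (CCP). We have not treated noise of infinite dimension or unbounded support, feedback controls, or curved control sets.
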